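# Tight convergence bounds for linear gradient compression under one-sided curvature conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing gradients makes each iteration of distributed training cheaper, but usually increases the number of iterations. Known problem-dependent bounds on this increase rely on a Lipschitz gradient or on a matrix that majorizes the Hessian. We determine the optimal iteration count in non-convex stochastic optimization for a much wider family of assumptions. Suppose that every Hessian of the objective lies in a closed, convex, rotation-invariant set $\mathcal H$ that is downward closed in the semidefinite order. Let $L$ and $\tau$ be the traces of the largest rank-one matrix and the largest multiple of the identity in $\mathcal H$. Assume a nondegeneracy condition, which is automatic when $\tau\ge 2L$. In every dimension $m\ge200$ and for small enough $\epsilon$, finding an $\epsilon$-stationary point from $k$ linear measurements of stochastic gradients per iteration takes
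$$\Theta\Big(\frac{D}{\epsilon^2}\Big(L+\frac{\tau}{k}+\frac{L\sigma^2}{\epsilon^2}\Big)\Big)$$
iterations. Here $D$ is the initial optimality gap, $\sigma^2$ is the gradient variance, and the constants are absolute. The upper bound allows Hessian eigenvalues that are unbounded in both directions, including cases where no deterministic method with full gradients has any guarantee. The lower bound covers adaptive and biased compressors with memory.

## I. Introduction

In data-parallel training, several tasks compute stochastic gradients and average them by all-reduce. On a slow network one can multiply each gradient by a shared matrix $Q^T\in\mathbb R^{k\times m}$ and average $k$ numbers in place of $m$. Whether this pays off depends on the *iteration penalty*, the factor by which the number of iterations grows.

Flynn, Johnstone and Yoo [1] bounded this penalty for the update $x\leftarrow x-\eta QQ^Tg$ on a non-convex function $f:\mathbb R^m\to\mathbb R$. If a single matrix $\mathbb L\succeq0$ majorizes every Hessian, their rate is governed by the $\mathcal Q$-norm $\|\mathbb E[QQ^T\mathbb LQQ^T]\|$. For Gaussian and Haar matrices this is at most $2\|\mathbb L\|+\operatorname{tr}\mathbb L/k$. Their result raises a broader question. Given some knowledge of the Hessian eigenvalues, which part of that knowledge determines the cost of the best compressed algorithm?

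We answer this for nondegenerate upper bounds on the spectrum that are preserved when losses are averaged. Only two features of such a bound matter: the curvature $L$ that it permits in one direction when all others are flat, and the total curvature $\tau$ that it permits when all directions are alike. The smoothness constant can be far larger than $L$, or infinite.

The optimal rate is attained by Algorithm 1. It is a normalized form of Gaussian compression, with a random sketch size and a perturbation before each gradient computation. The tasks share all random choices except their data. A *Rayleigh* variable has density $re^{-r^2/2}$ on $r>0$, and the law $\pi_a$ is given in Definition II.3.

**Algorithm 1: Normalized SGD with compression**

> **input:** $\theta,h>0$, batch size $b$, number of steps $T$, and $x_1=0$.
> **for** $t=1,\dots,T$ **do**
> 1. Perturb: $y_t=x_t+\sqrt{2hE}\,\xi$, with $E\sim\mathrm{Exp}(1)$ and $\xi\sim\mathcal N(0,I)$.
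> 2. Each task averages $b$ stochastic gradients at $y_t$. Let $g$ denote the mean over tasks.
> 3. Draw a Rayleigh variable $R$, then $(K,\alpha)\sim\pi_{\sqrt\theta R}$, then $Q\in\mathbb R^{m\times K}$ with independent $\mathcal N(0,1)$ entries.
> 4. All-reduce $Q^Tg$, sending $k$ entries at a time.
> 5. Let $w$ be $Q^Tg/\|Q^Tg\|$ rotated by the angle $\alpha$. If $Q^Tg=0$, let $w=e_1$.
> 6. Update: $x_{t+1}=y_t-\sqrt h\,Qw$.
>
> **return** $y_t$ for a uniformly random $t$.

### A. Related work

Matrix smoothness was brought to compression in [2]. Trace-dependent rates for random sketches and zeroth-order methods appear in [1], [3], [4]. Accelerated and adaptive versions for convex matrix-smooth functions are given in [5]. The analysis of zeroth-order descent in [6] replaces the global majorant by a bound on the trace norm of the Hessian. Each of these assumptions bounds the largest Hessian eigenvalue, whereas ours need not.

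The uncompressed lower bounds of order $\epsilon^{-2}$ and $\sigma^2\epsilon^{-4}$ in [7], [8] use a dimension that grows with $1/\epsilon$. Fixed dimension was studied in [9], [10], and gradient descent is now known to be optimal for Lipschitz gradients in every dimension at least seven [11]. Thus the term $LD/\epsilon^2$ of our lower bound is essentially known, and our construction is needed for the other two terms. Huang et al. [12] prove lower bounds for a worst-case compressor of a given accuracy, while we let the algorithm choose its compressor. We borrow their device of pairing gradient accumulation with several rounds of communication. We also use the ideas of hiding a random path, as in [9], and of revealing progress only with small probability, as in [8].

The operator $\operatorname{tr}H+\theta\lambda_{\max}(H)$, which is central below, is Brustad's *dominative $p$-Laplacian* with $p=\theta+2$. Its interpretation through controlled random walks is developed in [13].

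### B. Our contributions

The main result is Theorem III.4, which gives the optimal iteration count for every nondegenerate curvature condition, for $m\ge200$ and small $\epsilon$. Its proof has three parts. First, we reduce each such condition to a one-sided, pointwise bound on the $\mathcal Q$-norm of the Hessian. Second, we prove a descent inequality under that bound alone, where Taylor's theorem gives no uniform estimate. The step it requires can be sampled exactly from a small sketch. Finally, we prove a lower bound in fixed dimension that accounts for both compression and noise.

## II. Properties of the curvature conditions and the compressor

**Definition II.1.** Let $m\ge2$. A *curvature condition* is a closed convex set $\mathcal H$ of symmetric $m\times m$ matrices such that, whenever $H\in\mathcal H$:

- $UHU^T\in\mathcal H$ for every orthogonal $U$;
- $H'\in\mathcal H$ for every $H'\preceq H$.

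Its parameters are
$$L=\sup\{a: a\,e_1e_1^T\in\mathcal H\},\qquad \tau=\sup\{a:\tfrac amI\in\mathcal H\},$$
and we require $0<\tau<\infty$. The condition is *nondegenerate* if $\lambda_{\max}(H)+\operatorname{tr}H\le2\tau$ for all $H\in\mathcal H$.

Convexity ensures that the condition passes from local losses to their average. The value $\tau=\infty$ would mean that every matrix is allowed. Averaging $UHU^T$ over the orthogonal group gives $\frac{\operatorname{tr}H}{m}I$, so
$$\operatorname{tr}H\le\tau\ \text{ on }\mathcal H,\qquad \tau/m\le L\le\tau. \tag{1}$$

Nondegeneracy holds if $\lambda_{\max}\le\tau$ on $\mathcal H$. By Proposition II.2 below, it also holds if $\tau\ge2L$. It fails for the bare trace bound $\{\operatorname{tr}H\le\tau\}$. All the following conditions are nondegenerate. Eigenvalues are listed in decreasing order, and $H_\pm\succeq0$ are the positive and negative parts of $H$.

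| Condition | $L$ | $\tau$ | $\sup\lambda_{\max}$ |
|---|---|---|---|
| $H\preceq\ell I$ and $\operatorname{tr}H\le d\ell$, $\ 1\le d\le m$ | $\ell$ | $d\ell$ | $\ell$ |
| $(\operatorname{tr}H_+^p)^{1/p}\le\ell$, $\ p\ge1$ | $\ell$ | $m^{1-1/p}\ell$ | $\ell$ |
| $\lambda_1+\dots+\lambda_j\le\ell$, $\ 2\le j\le m/2$ | $\ell$ | $m\ell/j$ | $\infty$ |
| $\operatorname{tr}H_+-\frac12\operatorname{tr}H_-\le\ell$ | $\ell$ | $\ell$ | $\infty$ |

### A. Relation to the $\mathcal Q$-norm

For $\theta>0$ put
$$q_\theta(H)=\lambda_{\max}(H)+\frac{\operatorname{tr}H}{\theta}.$$
If $Q$ has independent $\mathcal N(0,1/k)$ entries, then $\mathbb E[QQ^THQQ^T]=\frac{k+1}{k}H+\frac{\operatorname{tr}H}{k}I$ by [1]. The largest eigenvalue of this matrix is $\frac{k+1}{k}q_{k+1}(H)$. So $q_\theta$ is a one-sided $\mathcal Q$-norm, in which negative curvature can offset positive curvature.

**Proposition II.2.** *If $\tau\ge2L$, then $\mathcal H$ is nondegenerate. If $\mathcal H$ is nondegenerate, then for every $\bar\theta\ge1$ there is a $\theta\in[1,\bar\theta]$ such that*
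$$q_\theta(H)\le4L+\tau/\bar\theta\quad\text{for all }H\in\mathcal H.$$

*Proof.* If $\tau<2L$ and $\mathcal H$ is nondegenerate, take $\theta=1$.

Now let $\tau\ge2L$. Since $Le_1e_1^T$ is a boundary point of $\mathcal H$, there is a symmetric $A\ne0$ with $\operatorname{tr}(AH)\le LA_{11}$ on $\mathcal H$. Downward closure forces $A\succeq0$. Average $A$ over the orthogonal maps fixing $e_1$. This preserves the inequality and yields a nonzero matrix $\beta_0I+\beta_1e_1e_1^T$ with $\beta_0\ge0$. Testing with $Le_2e_2^T$ gives $\beta_1\ge0$. By rotation invariance,
$$\beta_0\operatorname{tr}H+\beta_1\lambda_{\max}(H)\le(\beta_0+\beta_1)L\quad\text{on }\mathcal H.$$
Testing with $\frac\tau mI$ gives $\beta_0\tau\le(\beta_0+\beta_1)L$. Hence $\beta_1\ge\beta_0$, $\beta_1>0$, and
$$\lambda_{\max}(H)+\frac{\beta_0}{\beta_1}\operatorname{tr}H\le2L.$$
If $\beta_0/\beta_1\ge1/\bar\theta$, take $\theta=\beta_1/\beta_0$. Otherwise take $\theta=\bar\theta$, and add $1/\bar\theta-\beta_0/\beta_1$ times the inequality $\operatorname{tr}H\le\tau$. In both cases $q_\theta\le2L+\tau/\bar\theta$. The choice $\bar\theta=1$ proves nondegeneracy. ∎

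### B. An exact Gaussian step from a small sketch

Our descent inequality needs a step whose law is exactly a shifted isotropic Gaussian. The usual decompressed vector $QQ^Tg$ has a different law, and without smoothness the difference need not be small in effect. Randomizing the sketch size removes it. Let $\varphi$ be the standard normal density.

**Definition II.3.** For $a\ge0$, the law $\pi_a$ of $(K,\alpha)$ is as follows.

- For each integer $j\ge0$, set $(K,\alpha)=(j+1,0)$ with probability $e^{-a^2/2}\frac{a^j}{j!}\int_0^\infty s^j\varphi(s)\,ds$.
- With the remaining probability, set $K=2$ and draw $\alpha\in(\pi/2,\pi)$ with density proportional to $\exp(-\frac12a^2\cot^2\alpha)$.

A nonzero rotation is therefore applied only in the plane.

**Proposition II.4.** *Let $g\ne0$, $\nu=g/\|g\|$ and $(K,\alpha)\sim\pi_a$. Form $Q$ and $w$ as in Algorithm 1. Then $Qw\sim\mathcal N(a\nu,I)$ and $\mathbb EK\le a^2+2$.*

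*Proof.* Given $(K,\alpha)$, the vector $z=Q^T\nu$ is standard normal and independent of $(I-\nu\nu^T)Q$. It determines the unit vector $w$. Hence $Qw=s\nu+\xi^\perp$, where $s=\|z\|\cos\alpha$ and $\xi^\perp$ is an independent standard normal vector in $\nu^\perp$. It remains to show that $s$ has density $\varphi(s-a)=e^{-a^2/2}e^{as}\varphi(s)$.

In branch $j$, the density of $s$ is proportional to $s^j\varphi(s)$ on $s>0$. This branch contributes $e^{-a^2/2}(as)^j\varphi(s)/j!$. Summing over $j$ gives the required density on $s>0$. The remaining probability is thus the required mass on $s<0$, which is at most $1/2$.

In the last branch, $(s,s')=\|z\|(\cos\alpha,\sin\alpha)$ has density proportional to $\varphi(s)\varphi(s')e^{-a^2s^2/(2s'^2)}$ on $s<0<s'$. The classical integral
$$\int_0^\infty\varphi(s')e^{-c^2/(2s'^2)}ds'=\tfrac12e^{-|c|}$$
shows that the density of $s$ is proportional to $e^{as}\varphi(s)$ on $s<0$, as required.

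Finally, $\mathbb Es^2=j+1$ in branch $j$. So $\mathbb EK\le\mathbb Es^2+2\cdot\frac12=a^2+2$. ∎

If $g=0$, then $Qw\sim\mathcal N(0,I)$, and we put $\nu=0$.

## III. Optimization analysis

**Assumption III.1.** The function $f\in C^2(\mathbb R^m)$ satisfies $f(0)-\inf f\le D$, and $\nabla^2f(x)\in\mathcal H$ for every $x$.

**Assumption III.2.** Conditionally on the past, the aggregate stochastic gradient computed at $x$ has mean $\nabla f(x)$ and mean squared error at most $\sigma^2$.

**Definition III.3.** Let $k\ge1$ be an integer. In iteration $t$, a *$k$-compressed algorithm* chooses a point, at which a stochastic gradient $g_t$ is computed. The algorithm does not see $g_t$. It receives $k$ bits, which are functions of $(g_1,\dots,g_t)$ of its choice, and then the values of $k$ linear functionals of $(g_1,\dots,g_t)$ of its choice. Its choices and its output may depend measurably on everything it has received and on a random seed.

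Let $N_k$ be the least number of iterations in which such an algorithm returns a point with $\|\nabla f\|\le\epsilon$, with probability at least $1/2$, whenever Assumptions III.1 and III.2 hold.

This model includes error feedback, momentum and adaptive projections like those of PowerSGD [14]. The bits allow for quantization of the aggregate gradient, and Algorithm 1 does not use them. The case $k=m$ is uncompressed optimization.

**Theorem III.4.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge200$, let $\mathcal H$ be a nondegenerate curvature condition, and let $\epsilon^2\le c\,\tau D/m$. For all $k\ge1$ and $\sigma\ge0$,*
$$c\,\frac{D}{\epsilon^2}\Big(L+\frac\tau k+\frac{L\sigma^2}{\epsilon^2}\Big)\ \le\ N_k\ \le\ C\,\frac{D}{\epsilon^2}\Big(L+\frac\tau k+\frac{L\sigma^2}{\epsilon^2}\Big).$$
*The lower bound does not need nondegeneracy. The upper bound holds for all $m\ge2$ and $\epsilon^2\le LD$.*

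Since $\tau/m\le L$, the theorem identifies the optimal iteration penalty.

**Corollary III.5.** *Under the hypotheses of Theorem III.4,*
$$\frac{N_k}{N_m}=\Theta\Big(1+\frac{\tau}{kL\,(1+\sigma^2/\epsilon^2)}\Big).$$

### A. Upper bound

In this subsection $f\in C^2$ is bounded below and satisfies $q_\theta(\nabla^2f)\le P$ everywhere, where $\theta,P>0$. We normalize $\inf f=0$ and put $\Lambda=\theta P$. For every unit vector $\nu$,
$$\Delta f+\theta\,\partial_\nu^2f\le\Lambda,\qquad\Delta f\le\Lambda. \tag{2}$$
The second inequality holds because at each point either $\lambda_{\max}\ge0$ or the trace is negative.

Let $W$ be standard Brownian motion in $\mathbb R^m$, and define the *slack*
$$\kappa_y(u)=f(y)+\tfrac12\Lambda u-\mathbb Ef(y+W_u).$$
By Itô's formula and (2), $f(y+W_u)-\Lambda u/2$ is a local supermartingale. It is bounded below on bounded time intervals, so Fatou's lemma makes it a supermartingale. Consequently $0\le\kappa_y(u)\le f(y)+\Lambda u/2$.

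The gradient at a single point may say nothing about $f$ nearby. The next proposition shows that the gradient can mislead only where there is slack, with a coefficient that does not depend on $\theta$ or $m$.

**Proposition III.6.** *Let $\nu$ be a unit vector or zero, and let $R$ be a Rayleigh variable independent of $W$. For all $y$ and all $h>0$,*
$$\mathbb Ef\big(y-\sqrt{\theta h}\,R\nu+W_h\big)\le f(y)+\frac{\Lambda h}2-\sqrt{\frac{\pi\theta h}2}\,\langle\nabla f(y),\nu\rangle+\frac{\sqrt h}2\int_0^h\frac{\kappa_y(u)}{u^{3/2}}\,du. \tag{3}$$

*Proof.* For $\nu=0$ this follows from $\kappa_y\ge0$. Otherwise, let $Z$ be a one-dimensional Brownian motion with variance $\theta$ per unit time, started at $a>0$ and independent of $W$. Let $S$ be the first time that $Z$ hits zero, and put $X_u=y-Z_u\nu+W_u$.

The generator of $X$ is $\frac12(\Delta+\theta\partial_\nu^2)$. As above, $f(X_u)-\Lambda u/2$ is a supermartingale. We stop it at $\min(S,h)$. Since $X_S=y+W_S$ and $S$ is independent of $W$, optional stopping gives
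$$\mathbb E[f(X_h)1_{S>h}]\le\big(f(y)+\tfrac12\Lambda h\big)\Pr(S>h)+f(y-a\nu)-f(y)+\mathbb E[\kappa_y(S)1_{S\le h}]. \tag{4}$$

We use two consequences of the reflection principle [15]. The density of $S$ is
$$\frac{a\,e^{-a^2/(2\theta u)}}{\sqrt{2\pi\theta u^3}}\le\frac a{\sqrt{2\pi\theta u^3}}.$$
On the event $S>h$, the variable $Z_h/\sqrt{\theta h}$ has sub-probability density
$$\varphi\big(r-a/\sqrt{\theta h}\big)-\varphi\big(r+a/\sqrt{\theta h}\big),\qquad r>0.$$
Put $c_0=\sqrt{2/(\pi\theta h)}$. As $a\downarrow0$, this last density divided by $a$ tends to $c_0\,re^{-r^2/2}$, and $\Pr(S>h)/a\to c_0$.

Divide (4) by $a$ and apply Fatou's lemma on the left, using $f\ge0$. We obtain
$$c_0\,\mathbb Ef\big(y-\sqrt{\theta h}R\nu+W_h\big)\le c_0\big(f(y)+\tfrac12\Lambda h\big)-\langle\nabla f(y),\nu\rangle+\int_0^h\frac{\kappa_y(u)}{\sqrt{2\pi\theta u^3}}\,du.$$
Dividing by $c_0$ gives (3). ∎

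The perturbation in line 1 of Algorithm 1 collects enough slack to pay for the last term of (3).

**Proposition III.7.** *Suppose that $f\in C^2$, that $q_\theta(\nabla^2f)\le P$ everywhere, that $f(0)-\inf f\le D$, and that Assumption III.2 holds. With $h=2D/(3\theta PT)$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(y_t)\|\le2\sqrt{\frac{PD}T}+\frac\sigma{\sqrt b}.$$
*Each step communicates at most $2\theta+2$ numbers in expectation.*

*Proof.* The communication bound follows from Proposition II.4 and $\mathbb ER^2=2$.

Condition on $x_t=x$. Then $y=y_t$ has the law of $x+W_V$, where $V$ is an independent exponential variable with mean $2h$. Put $\bar\kappa=\mathbb E\kappa_x(V)$, which is finite. Then
$$\mathbb Ef(y)=f(x)+\Lambda h-\bar\kappa. \tag{5}$$

The Markov property gives $\mathbb E\kappa_y(u)=\mathbb E\kappa_x(V+u)-\bar\kappa$. The density of $V+u$ is at most $e^{u/(2h)}$ times that of $V$, and $\kappa_x\ge0$. Hence, for $u\le h$,
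$$\mathbb E\kappa_y(u)\le(e^{u/(2h)}-1)\,\bar\kappa\le\frac uh\,\bar\kappa.$$
It follows that
$$\frac{\sqrt h}2\int_0^h\frac{\mathbb E\kappa_y(u)}{u^{3/2}}\,du\le\bar\kappa. \tag{6}$$

By Proposition II.4, given $y$ and $g$, the point $x_{t+1}$ has the law that appears in (3). Moreover, $\langle\nabla f(y),\nu\rangle\ge\|g\|-\|g-\nabla f(y)\|$. Jensen's inequality and Assumption III.2 therefore give
$$\mathbb E[\langle\nabla f(y),\nu\rangle\mid y]\ge\|\nabla f(y)\|-\sigma/\sqrt b.$$

Now average (3). The terms $\bar\kappa$ from (5) and (6) cancel, leaving
$$\mathbb Ef(x_{t+1})\le f(x)+\frac32\Lambda h-\sqrt{\frac{\pi\theta h}2}\Big(\mathbb E\|\nabla f(y_t)\|-\frac\sigma{\sqrt b}\Big).$$
Summing over $t$ bounds the average of the last bracket by
$$\frac{D/T+3\Lambda h/2}{\sqrt{\pi\theta h/2}}=2\sqrt{\frac{3PD}{\pi T}}\le2\sqrt{\frac{PD}T}.\qquad∎$$

### B. Lower bound and proof of the theorem

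The following proposition is proved in the Appendix.

**Proposition III.8.** *There are absolute constants $c',C'>0$ such that, in every dimension $n\ge200$, the condition $\{H\preceq\ell I\}$ has*
$$N_k\ge c'\,\frac{\ell D}{\epsilon^2}\Big(1+\frac nk+\frac{\sigma^2}{\epsilon^2}\Big)\qquad\text{whenever }\frac{\ell D}{\epsilon^2}\ge C'.$$

*Proof of Theorem III.4.* For the upper bound, set
$$b=1+\lfloor64\sigma^2/\epsilon^2\rfloor,\qquad P=4L+\frac{\tau}{kb},\qquad T=\lceil256PD/\epsilon^2\rceil.$$
Proposition II.2 gives $\theta\in[1,kb]$ with $q_\theta\le P$ on $\mathcal H$. By Proposition III.7, the expected gradient norm at the output is at most $\epsilon/4$.

One step uses $b+\lceil K/k\rceil$ iterations, with mean at most $b+1+4\theta/k\le6b$. Abort the run after $24bT$ iterations. By Markov's inequality, aborting has probability at most $1/4$, and so does a gradient norm above $\epsilon$. Since $\epsilon^2\le LD$, we have $24bT=O((bL+\tau/k)D/\epsilon^2)$.

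For the lower bound, $\mathcal H$ contains $\frac\tau mI$. By convexity it also contains $\frac L{200}\sum_{i\le200}e_ie_i^T$. Apply Proposition III.8 first with $(n,\ell)=(m,\tau/m)$, and then with $(n,\ell)=(200,L/200)$ to functions of the first 200 coordinates. By (1), both applications are valid when $c$ is small enough. The larger of the two bounds gives the claim. ∎

Proposition III.8 also applies to a fixed smoothness matrix $\mathbb L$, even one known to the algorithm. Use its top $n$ eigenvectors and $\ell=\lambda_n(\mathbb L)$. Since
$$\operatorname{tr}\mathbb L\le200\lambda_1+\log m\cdot\max_{n\ge200}n\lambda_n,$$
the noiseless Gaussian and Haar bounds of [1] are optimal within a factor $O(\log m)$ for small $\epsilon$, whenever $\lambda_{200}$ is comparable to $\lambda_1$.

**Example III.9 (Repulsive penalties).** Let $m\ge6$ and $\phi_\delta(x)=(1+\|x\|^2/\delta^2)^{-1/2}$. The restriction of $\phi_\delta$ to any three-dimensional affine subspace is superharmonic. So the three largest eigenvalues of its Hessian have a nonpositive sum.

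Suppose that $\nabla^2f_0\preceq\ell I$, and add penalties that push the parameter away from given points:
$$f(x)=f_0(x)+\sum_ja_j\phi_{\delta_j}(x-z_j),\qquad a_j\ge0.$$
The smoothness constant of $f$ can be arbitrarily large. Yet $f$ satisfies the condition $\lambda_1+\lambda_2+\lambda_3\le3\ell$, for which $L=3\ell$ and $\tau=m\ell$. Our bound depends on the penalties only through $D$.

Under this condition, no deterministic algorithm has a finite guarantee, even with exact uncompressed gradients. To see this, answer every query with $2\epsilon e_1$, and let $z_1,\dots,z_p$ be the distinct points queried or returned. Choose disjoint balls around the $z_j$ on which the affine functions
$$l_j(x)=\frac D{2p}+2\epsilon\langle e_1,x-z_j\rangle$$
stay in $[\frac D{3p},\frac{2D}{3p}]$. For small $\delta$, the function $\Phi=\frac Dp\sum_j\phi_\delta(\cdot-z_j)$ is at least $D/p$ at each center and below $D/(4p)$ near each boundary.

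Inside ball $j$, replace $\Phi$ by the smooth minimum (7) of $\Phi$ and $l_j$, with a small parameter. The resulting function takes values in $[0,D]$ and satisfies the condition. Its gradient is $2\epsilon e_1$ at every $z_j$, so the algorithm fails on it. ∎

## IV. Conclusion

For nondegenerate curvature conditions, in dimension at least 200 and at small $\epsilon$, the cost of compressed optimization is determined by the two numbers $L$ and $\tau$. The expression $L+\tau/k$ suggested by the $\mathcal Q$-norm is thus the true noiseless constant well beyond matrix smoothness. Compression costs only a constant factor once $k$ reaches $\tau/(L(1+\sigma^2/\epsilon^2))$.

The theorem has two further limits. Its upper bound does not cover degenerate conditions. Its lower bound concerns gradient information only, and the hard functions have very negative curvature along thin ridges. This matches the oracle and the one-sided assumption of [1], but it gives no lower bound when loss values are available or the Hessian is also bounded below.

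## Appendix

We prove Proposition III.8. The hard function is a minimum of wells placed along a random route, each well lower than the one before. The route is nested at many scales, which prevents an algorithm from skipping ahead.

### A. Two tools

The first tool is the standard regularized minimum. For $\mu>0$ and independent $\zeta_s$ with a smooth even density supported in $[-1,1]$, put
$$\min\nolimits_\mu(z)=\mathbb E\min_s(z_s+\mu\zeta_s). \tag{7}$$
This function is smooth and concave, and it lies between $\min z-\mu$ and $\min z$. Its partial derivatives are nonnegative and sum to one. It equals $z_s$ wherever $z_s$ is below all other entries by more than $2\mu$. When it is applied to $C^2$ functions, the resulting Hessian is bounded above by a convex combination of their Hessians.

**Proposition A.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, with $n\ge4$. A deterministic procedure adaptively obtains at most $n/2$ linear measurements of $u$ and at most $n/2$ arbitrary bits about $u$, and outputs $z$. For $0<\eta\le1$,*
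$$\Pr(\|z-u\|\le\eta)\le(16\eta)^{n/4}.$$

*Proof.* A union bound lets us fix the bits in advance, at the cost of a factor $2^{n/2}$. Count $z$ as one more measurement direction. By orthonormalizing and padding, assume that there are exactly $\lfloor n/2\rfloor+1$ orthonormal directions. By rotation invariance, applied after each measurement, the outcomes have the law of the first $\lfloor n/2\rfloor+1$ coordinates of $u$.

Success forces the other $d\ge n/2-1$ coordinates to have norm at most $\eta$. Let $G$ be standard normal in $\mathbb R^n$, and let $G'$ consist of $d$ of its coordinates. Then
$$\Pr(\|G'\|\le\eta\|G\|)\le\mathbb E\exp\big(\tfrac14(\|G\|^2-\|G'\|^2/\eta^2)\big)\le2^{n/2}\eta^d.$$
The total is at most $2^n\eta^{n/4}$. ∎

### B. The route

Let $A_0$ be a sufficiently large absolute integer, and define
$$B_i=\lceil A_{i-1}^{1/5}\rceil,\qquad A_i=B_iA_{i-1},\qquad r_i=A_i^{3/4},\qquad\delta_i=5\sqrt{A_i}.$$
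Put $r_{-1}=0$ and $\eta_i=\max\{4r_{i-1}/r_i,\ 2\delta_i/r_{i-1}\}$.

From $A_{i-1}^{6/5}\le A_i\le2A_{i-1}^{6/5}$ we get $r_i\le2A_{i-1}^{9/10}$ and $\eta_i\le15A_{i-1}^{-3/20}$. Hence, for large $A_0$ and all $i\ge1$,
$$\sum_{j\le i}r_j\le2r_i,\qquad3r_{i-2}+\delta_i\le r_{i-1},\qquad\sum_{j\ge1}\frac{7r_j}{A_{j-1}}\le\frac12,\qquad16\eta_i\le A_i^{-1/10}. \tag{8}$$

All unit vectors in the following definition are independent and uniform. A *level-$i$ tour* with center $c$ starts at $c$ and ends at its exit $c+r_iu$.

- A level-0 tour, called a *leaf*, is one straight leg.
- For $i\ge1$, draw $B_i$ child centers $c+r_iu_j$. Go by a straight leg to the first child center and perform a level-$(i-1)$ tour there. Go by a leg from its exit to the next child center, and continue in this way. End with a leg to $c+r_iu$.

Each leg at level $i$ is divided into $\lceil3r_i\rceil$ equal steps, which have length at most one. A level-$i$ tour stays within $2r_i$ of its center. Its number of points satisfies $S_0\le A_0/2$ and $S_i\le B_i(S_{i-1}+7r_i)$. By (8) and induction, $S_{i-1}+7r_i\le A_{i-1}$ and $S_i\le A_i$.

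Given $\Gamma\ge A_0$, choose $J\ge1$ and $1\le B\le B_J$ with $\Gamma/2\le BA_{J-1}\le\Gamma$. The route $\gamma_0,\gamma_1,\dots$ is a level-$J$ tour centered at zero that has only $B$ children. It has at most $\Gamma$ points, and its number of leaves is $M=BA_{J-1}/A_0\ge\Gamma/(2A_0)$.

Each tour occupies a deterministic interval of indices, and we call the first of them its *head*. Set $\rho_0=\infty$. Set $\rho_s=3r_i$ if $s$ is the head of a level-$i$ tour with $i<J$, and $\rho_s=0$ otherwise. For a tour $v$ with head $s$, let $\mathcal B_v$ be the closed ball with center $\gamma_s$ and radius $\rho_s$.

### C. The objective and the oracle

Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(a)=\min(a_+,1)$. Then $\psi'(a)\le a_+$ and $(a-1)_+^2/2\le\psi(a)\le a_+^2/2$. With independent offsets $a_s$ uniform on $[0,1]$, define
$$f_s(x)=-6s+a_s+2\sqrt{1+\|x-\gamma_s\|^2}+\psi(\|x-\gamma_s\|-\rho_s).$$
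Each $f_s$ is $C^2$ and has $\nabla^2f_s\preceq3I$. We call its last term the *wall*. For $s'<s$, the function $f_s$ without its wall lies below $f_{s'}$ without its wall by an amount in
$$[\,3(s-s'),\ 9(s-s')\,]. \tag{9}$$

The *active index* $s(x)$ minimizes $f_s(x)$, with ties going to the smallest index. If $\|\nabla f_s(x)\|\le1$, then $\|x-\gamma_s\|\le1$. The wall of $f_{s+1}$ is then at most 2, so $f_{s+1}(x)<f_s(x)$ by (9). Therefore
$$\|\nabla f_{s(x)}(x)\|\le1\quad\text{only if }s(x)\text{ is the last index.} \tag{10}$$

**Proposition A.2.** *Let $s$ minimize $f_s(x)$ over an initial segment of the indices, and let $v$ be a level-$i$ tour whose head lies in that segment.*

1. *If $x\in\mathcal B_v$, then $s$ does not precede the head of $v$.*
2. *If $s\in v$ is not the head of $v$, then $x\in\mathcal B_v$ and $\|x-\gamma_s\|\le\rho_s+\delta_i$.*

*Proof.* The wall of the head vanishes on $\mathcal B_v$, so (9) gives the first claim.

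For the second claim we descend from the whole route, whose ball is $\mathbb R^n$. Suppose that $s\in v$ and $x\in\mathcal B_v$. Comparing $s$ with the head through (9) gives $\psi(\|x-\gamma_s\|-\rho_s)\le9A_i$. Hence $\|x-\gamma_s\|\le\rho_s+\delta_i$.

If $s$ is a non-head index of a child $v'$, then $\rho_s\le3r_{i-2}$. The distance from $x$ to the center of $v'$ is then at most $2r_{i-1}+3r_{i-2}+\delta_i\le3r_{i-1}$. So $x\in\mathcal B_{v'}$, and the descent continues. ∎

Next we define the stochastic gradient. For $s=s(x)$, let $s_i$ be the head of the level-$i$ tour containing $s$, or $s$ itself if there is no such tour. Put $s_{-1}=s$. Let
$$p_i=\min\{1,\ 16\cdot4^i\delta_i^2/\sigma^2\},$$
with $p_i=1$ if $\sigma=0$. These numbers are nondecreasing and satisfy $p_i\le4^iA_ip_0$. With a fresh $U$ uniform on $[0,1]$, the oracle returns
$$g=\nabla f_{s_J}(x)+\sum_{i=0}^J\frac{1_{U\le p_i}}{p_i}\big(\nabla f_{s_{i-1}}(x)-\nabla f_{s_i}(x)\big). \tag{11}$$
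Its mean is $\nabla f_s(x)$.

If $s_{i-1}\ne s_i$, then $s$ is a non-head index of a level-$i$ tour. Proposition A.2 then gives $\|\nabla f_{s_i}(x)\|\le2$ and $\|\nabla f_{s_{i-1}}(x)\|\le2+\delta_i$. By Minkowski's inequality, the root mean squared error of $g$ is at most
$$\sum_{i:\,p_i<1}2\delta_i/\sqrt{p_i}\le\sigma.$$

### D. Reaching the end of the route

**Proposition A.3.** *Let $n\ge200$ and $q=\min\{4k/n,\ p_0\}$. Run a $k$-compressed algorithm for $N$ iterations with the oracle (11). The probability that the last index is active at its output is at most $2Nq/M+1/100$.*

*Proof.* Let $x_1,\dots,x_N$ be the queries and $U_1,\dots,U_N$ the oracle variables. Treat the output as $x_{N+1}$, with $U_{N+1}=0$. Call time $t$ *$i$-open* if $U_t\le p_i$. Such a time is also open at every higher level.

Fix a leaf $v_0$, with enclosing tours $v_0\subset v_1\subset\dots\subset v_J$. Time $t$ is an *escape at level $i\ge1$* if it is $i$-open and $s(x_t)$ lies in $v_i\setminus v_{i-1}$, after $v_0$. Let $t''$ be the first escape. If the last index is active at the output, every leaf has $t''\le N+1$.

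Let $t'$ be the first 0-open time with $s(x_t)\in v_0$, or $\infty$ if there is none. Put $b_0=\lfloor n/(2k+2)\rfloor$. Call the leaf *slow* if $t'+b_0<t''\le N+1$. For $i\ge1$, call a level-$i$ tour *heavy* if at least $nA_i^3$ times $t\le N$ are $i$-open and have $s(x_t)$ in that tour.

*Step 1: Few leaves are slow or lie in a heavy tour.* The time $t'$ of a later leaf is an escape for every earlier leaf. So the intervals $[t',t'')$ of the slow leaves are disjoint. Each has length at least $b_0+1\ge n/(4k)$ and starts at a 0-open time. The expected number of slow leaves is therefore at most $Nq$.

Tours at a given level are disjoint, and a level-$i$ tour has at most $A_i$ leaves. Hence the expected number of leaves that lie in heavy tours is at most
$$\sum_{i\ge1}A_i\,\frac{Np_i}{nA_i^3}\le\frac{Np_0}n\sum_{i\ge1}\frac{4^i}{A_i}\le Nq.$$

Call a leaf *lucky* if it has an escape, is not slow, and lies in no heavy tour. It suffices to show that each leaf is lucky with probability at most $1/100$. Indeed, on the event in the proposition, each of the $M$ leaves is slow, lies in a heavy tour, or is lucky.

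*Step 2: A truncated run.* Run the algorithm with the same random variables, but in (11) use the minimizer $\hat s(x)$ over the indices up to the end of $v_0$. We claim that the two runs have the same gradients before $t''$, and so the same queries through $t''$.

Suppose that $t<t''$ and $s(x_t)\ne\hat s(x_t)$. Then $s(x_t)$ lies after $v_0$ in some $v_i\setminus v_{i-1}$, and $t$ is not $i$-open. Proposition A.2 gives $x_t\in\mathcal B_{v_i}$, and then $\hat s(x_t)\in v_i$. In both runs, (11) involves only the heads of $v_i,\dots,v_J$. This proves the claim.

The truncated run does not depend on the unit vectors that first affect the route after $v_0$. We now examine its dependence on the exit vector $u$ of $v_0$, with all other randomness fixed.

By Proposition A.2, $\hat s(x)\in v_0$ holds exactly when the head of $v_0$ beats all earlier indices at $x$. This event does not depend on $u$. Let $\hat t$ be the first 0-open time in the truncated run at which it occurs. Neither $\hat t$ nor any earlier gradient depends on $u$.

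From then on, the single measurement $\langle x_t-c,u\rangle$, where $c$ is the center of $v_0$, determines the distances from $x_t$ to all points of the leaf. It therefore determines $\hat s(x_t)$ and expresses $g_t$ as a known affine function of $u$. Each iteration can thus be simulated with $k+1$ linear measurements of $u$ and $k$ bits. The queries through time $\hat t+b_0$ need at most $n/2$ of each.

*Step 3: A lucky escape is an accurate guess.* Suppose that the leaf is lucky and that its first escape is at level $i$. At 0-open times before $t''$ we have $s=\hat s$. Since the leaf is not slow, it follows that $t''\le\hat t+b_0$.

Every $i$-open query in $\mathcal B_{v_i}$ before $t''$ has its active index in $v_i$. An earlier index is excluded by Proposition A.2, and a later one would be an escape. As $v_i$ is not heavy, $x_{t''}$ is among the first $nA_i^3$ queries of the truncated run that are $i$-open and lie in $\mathcal B_{v_i}$.

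The index $s=s(x_{t''})$ takes one of at most $A_i$ values, all after $v_{i-1}$. Write $c$ now for the center of $v_i$. There are two cases.

- *The index $s$ lies in a later child,* with center $c+r_iu'$. Proposition A.2 and (8) place $x_{t''}$ within $4r_{i-1}$ of that center. So $x_{t''}$ determines $u'$ to within $\eta_i$.
- *The index $s$ lies on a leg of $v_i$, outside all children.* Then $\|x_{t''}-\gamma_s\|\le\delta_i$, where
$$\gamma_s=(1-\beta)(c'+r_{i-1}u')+\beta(c+r_iu'')$$
and $\beta\in[0,1]$ is determined by $s$. Here $c'$ and $u'$ are the center and exit vector of $v_{i-1}$ or of a later child. The vector $u''$ defines the next child center or the exit of $v_i$. One of $u',u''$ has a coefficient of at least $r_{i-1}/2$. Given all other randomness, $x_{t''}$ determines that vector to within $\eta_i$.

In both cases the vector in question is either unused by the truncated run or equal to $u$. Fix the level $i$, the index $s$, and the rank of the query among the $nA_i^3$ candidates. Stop the truncated run at time $\hat t+b_0$. By Step 2, Proposition A.1 and (8), this guess succeeds with probability at most $(16\eta_i)^{n/4}\le A_i^{-n/40}$.

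A union bound shows that the leaf is lucky with probability at most
$$n\sum_{i\ge1}A_i^{4-n/40}\le n\sum_{i\ge1}A_i^{-n/200}\le\frac1{100}$$
for all $n\ge200$, provided that $A_0$ is large enough. ∎

*Proof of Proposition III.8.* First take $\epsilon=1$, $\ell=3$ and $D=6\Gamma$. Fix an algorithm that uses $N$ iterations, and run it with the oracle (11).

Given the route, the seed and the $U_t$, the run depends on the offsets $a_s$ only through the sequence of active indices. So only finitely many query and output points are possible, and almost surely there is no tie at any of them. We may therefore choose a deterministic $\mu\in(0,1]$ with the following property. With probability at least $0.99$, the active index wins by more than $2\mu$ at all $N+1$ points of the run.

Let $f=\min_\mu(f_0,f_1,\dots)$. Then $f\in C^2$, $\nabla^2f\preceq3I$, and $f(0)-\inf f\le6\Gamma$. Use the oracle (11) wherever the active index wins by more than $2\mu$, and return the exact gradient elsewhere. This oracle satisfies Assumption III.2.

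On the event above, the run is unchanged. By (10) and Proposition A.3, the algorithm succeeds with probability at most $2Nq/M+0.02$, averaged over the instance. Success with probability $1/2$ on every instance therefore requires
$$N\ge\frac{0.24\,M}q\ge\frac{0.12\,\Gamma}{A_0}\max\Big\{\frac n{4k},\ 1,\ \frac{\sigma^2}{400A_0}\Big\}.$$

For general parameters, carry out this construction with noise level $\sigma/\epsilon$ and $\Gamma=\ell D/(18\epsilon^2)$, and replace $f(x)$ by $\frac{3\epsilon^2}\ell f\big(\frac{\ell x}{3\epsilon}\big)$. This proves the proposition with $C'=18A_0$. ∎
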